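# A Tight Approximation for Socially Fair $\ell_p$-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time $O\big((2+L^{1/p})^p\big)$-approximation algorithm for socially fair $\ell_p$-clustering with $\ell$ groups, where $L=\Theta(\log\ell/\log\log\ell)$. The hidden constant depends on neither $p$ nor $\ell$. The best previous guarantee, due to Makarychev and Vakilian, is $e^{O(p)}L$. Our bound is $O(L)$ for all $p\le \ln L/\ln\ln L$, and it is $O(3^p)$ for a constant number of groups.

We also prove a matching lower bound, assuming $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$. When candidate centers are part of the input, this determines the approximability of the problem, jointly in $p$ and $\ell$, up to an absolute constant. When every point may be a center, it does so for $p=O(\log\log\ell)$.

## 1 Introduction

A clustering that is cheap on average may be expensive for one part of the population. Socially fair clustering addresses this by minimizing the cost of the worst-off group.

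**Definition 1 (Socially fair $\ell_p$-clustering).** The input consists of clients $P$, facilities $F$, a metric $d$ on $P\cup F$, an integer $k\le|F|$, and weights $w_1,\dots,w_\ell:P\to\mathbb R_{\ge0}$, one for each group. The task is to find $C\subseteq F$ with $|C|\le k$ that minimizes
$$\operatorname{fair-cost}(C)=\max_{j\in[\ell]}\sum_{u\in P}w_j(u)\,d(u,C)^p .$$

Throughout, $L\ge1$ is the solution of $L^L=\ell$, so $L\sim\ln\ell/\ln\ln\ell$.

Anthony et al. [AGGN10] studied the case $p=1$ as a robust optimization problem. The fairness interpretation is due to Abbasi et al. [ABV21] and Ghadiri et al. [GSV21], who obtained $O(\ell)$-approximations. Makarychev and Vakilian [MV21], working with $F=P$, achieved the ratio $e^{O(p)}L$; their proof gives $O(16^pL)$. Chlamtáč, Makarychev, and Vakilian [CMV22] treated a more general objective, and their guarantee for our problem is again $e^{O(p)}L$.

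Bhattacharya et al. [BCMN14] proved $\Omega(L)$-hardness, and a factor exponential in $p$ is needed even for one group. These bounds leave open whether the two losses must multiply.

**Our Results.** We show that they need not. In the $p$-th root of the ratio, they add.

**Theorem 2.** *For all $p\ge1$ and $\ell\ge1$, socially fair $\ell_p$-clustering has a randomized $O\big((2+L^{1/p})^p\big)$-approximation algorithm. The hidden constant is absolute, and the running time is polynomial in the input size and $p$.*

| Regime | [MV21] | Theorem 2 |
|---|---|---|
| $p\le\ln L/\ln\ln L$ | $O(16^pL)$ | $O(L)$ |
| $p=\log_2L$ | $O(L^5)$ | $O(L^2)$ |
| $\ell=O(1)$ | $O(16^p)$ | $O(3^p)$ |

**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$. Let $p=p(\ell)\in\{1,\dots,\ell\}$ be computable in polynomial time.*

*(a) For an absolute constant $c>0$, no randomized polynomial-time algorithm has ratio $c\,(2+L^{1/p})^p$.*

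*(b) If $p\le\beta\log_2L$ for all large $\ell$, the same holds for instances with $F=P$, with $c$ depending only on $\beta$.*

The improvement concerns the joint dependence on $p$ and $\ell$. For fixed $p$, the order of growth $L$ was already optimal, and our absolute constant is very large. We do not prove tightness when $F=P$ and $p\gg\log\log\ell$.

As in [MV21], we open slightly too many centers and then close some at random. The algorithms of [MV21, CMV22] first move clients and facilities to representative points, following Charikar et al. [CGTS02]. This stretches distances by a constant and so costs $e^{O(p)}$. We work with the original distances throughout. Our rounding has to control the number of centers while bounding the distance of every client by $2+L^{1/p}$ times a scale that the LP pays for.

**Related Work.** The dependence on $\ell$ can be removed by opening $k+\ell$ centers [GSiV22], or by allowing FPT time in $k$ [GJ21] or in $\ell$ [AMS26]. For one group, Byrka et al. [BGH+26] obtain the ratio $(3^p+1)/2+\varepsilon$ in time $n^{(1/\varepsilon)^{O(p^2)}}$.

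We borrow several tools. Our additional LP constraints are a variant of those in [CMV22], which extend those in [MV21]. As in [CMV22], we enforce them by round-or-cut [CFLP00]. Scanning fractional balls by radius is standard [STA97]. Capping a client's cost by a backup distance also appears in [BGH+26]. Our reductions build on the idea in [BCMN14] of encoding Label Cover by the set of closed facilities.

## 2 Preliminaries

Let $t=L^{1/p}\ge1$ and $z_+=\max(z,0)$. For a vector $y$, write $y(S)=\sum_{i\in S}y_i$. We fix the absolute constants
$$\omega=e^{-200}/100,\qquad M=\lceil 1000/(1-e^{-\omega})\rceil,\qquad \gamma=10^{-9}/M^2 .$$

Suppose a set $X$ has capacities $\kappa$ with $\kappa(X)\ge\gamma$, and let $a:X\to\mathbb R_{\ge0}$. Sort $X$ by nondecreasing $a$, breaking ties in a fixed way. The *greedy fill* is the vector of total mass $\gamma$ given by
$$q_i=\min\Big(\kappa_i,\ \big(\gamma-\textstyle\sum_{i'\text{ before }i}\kappa_{i'}\big)_+\Big).$$
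It has the following immediate properties.

- $q\{a>s\}=(\gamma-\kappa\{a\le s\})_+$ for every $s$.
- If $q_i>0$, then $\kappa\{a<a(i)\}<\gamma$.
- It minimizes $\sum_i q_ia(i)^p$ subject to $0\le q\le\kappa$ and $q(X)\ge\gamma$.

For a sum $Y$ of independent $[0,1]$-valued variables, we have $\operatorname{Var}Y\le\mathbf EY$. We use the Chernoff bound $\Pr[Y\ge s]\le(e\,\mathbf EY/s)^s$ and Cantelli's inequality $\Pr[Y\ge\mathbf EY-s]\ge s^2/(s^2+\operatorname{Var}Y)$.

## 3 LP Relaxation for Socially Fair $\ell_p$-Clustering

We assume that $k\ge2$ and that the optimum lies in $[1/2,1]$ (see Appendix A). Write $R_u=\sum_{i\in F}x_{ui}d(u,i)^p$. We use the following feasibility LP.
$$\sum_{i\in F}x_{ui}=1,\qquad 0\le x_{ui}\le y_i,\qquad y(F)=k, \tag{1}$$
$$\sum_{u\in P} w_j(u)R_u\le1\quad\text{for all } j\in[\ell], \tag{2}$$
$$y(S)\ge1\quad\text{for all } S\subsetneq F\text{ with }\operatorname{fair-cost}(F\setminus S)>1 . \tag{3}$$
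An optimal solution meets every set in (3), so the LP is feasible. We use (3) in the form
$$y(S)<1\ \Longrightarrow\ \sum_u w_j(u)\,d(u,F\setminus S)^p\le1\ \text{ for all } j. \tag{4}$$
Only polynomially many sets $S$ are needed, and Appendix A explains how to find a point $(x,y)$ that satisfies their constraints.

We call $y(S)$ the *mass* of $S$. When we need a set of prescribed mass, we split one facility into co-located copies and divide $x$ and $y$ proportionally. This happens at most $2|P|$ times.

The *core* $F_u$ of a client $u$ consists of the facilities of positive mass nearest to $u$, with total mass exactly $1-\gamma$. Its *radius* is $r_u=\max_{i\in F_u}d(u,i)$. At least a $\gamma$ fraction of $u$ is assigned at distance $r_u$ or more, so $r_u^p\le R_u/\gamma$.

We say that $u$ is *served* if $d(u,C)\le(t+2)r_u$. Served clients cost each group at most $(t+2)^p/\gamma$. Since $t+2\ge3$, the triangle inequality gives the following.

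**Claim 4.** *If $F_u\cap F_v\ne\emptyset$, $r_v\le r_u$, and $F_v$ contains a center, then $u$ is served.*

**Outline of Our Algorithm.** Step 1 is deterministic. It builds an initial solution and a weighted family of *moves*, each of which saves one center. Step 2 samples moves, discards some of them, executes the rest, and adds a few centers.

## 4 Step 1: Constructing the Moves

### 4.1 Overview

We select clients with disjoint cores, called *leaders*, and give each leader a center. A move replaces the center of a leader by a facility that it can share. We charge the resulting cost to the LP only for clients whose cores nearly coincide with the leader's core. We classify all other clients so that Step 2 can serve every one of them.

### 4.2 Choosing Default Centers

Sort the clients by nondecreasing radius. If $v$ is a leader, its *class* $G_v$ consists of $v$ and all later clients $u$ with $y(F_u\cap F_v)\ge0.8$. Thus $y(F_v\setminus F_u)<0.2$ for $u\in G_v$. For $i\in F$ and $f\in F_v$, define
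$$a_v(i)=\min_{u\in G_v}\frac{r_u+d(u,i)}{t+1},\qquad a_{v,f}(i)=\min_{u\in G_v:\ f\in F_u}\frac{r_u+d(u,i)}{t+1}.$$
These definitions give
$$a_v\le a_{v,f},\qquad a_{v,f}\le r_v\text{ on }F_v,\qquad d(f,i)\le(t+1)a_{v,f}(i). \tag{5}$$
A core that shares mass at least $0.2$ with $F_v$ meets the core of every member of $G_v$. Hence, for every client $u$,
$$y(F_u\cap F_v)\ge0.2\ \Longrightarrow\ d(u,i)\le r_u+(t+1)a_v(i). \tag{6}$$

For $f\in F_v$, let $q^f$ be the greedy fill of $F\setminus F_v$ with capacities $y$, ordered by $a_{v,f}$. Put
$$\operatorname{avg}(f)=\sum_iq^f_i\,a_{v,f}(i)^p,\qquad \operatorname{top}(f)=\max\{a_{v,f}(i):q^f_i>0\}.$$
Choose the *default center* $c_v\in F_v$ so that both
$$\{f\in F_v:\operatorname{avg}(f)\ge\operatorname{avg}(c_v)\}\quad\text{and}\quad\{f\in F_v:\operatorname{top}(f)\ge\operatorname{top}(c_v)\}$$
have mass at least $0.4$. Each condition excludes mass less than $0.4$, so $c_v$ exists.

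Let $T_v$ be the support of $q^{c_v}$, split so that $y(T_v)=\gamma$. Write $a_v^*=a_{v,c_v}$ and $\theta_v=\operatorname{top}(c_v)$.

**Lemma 5.** *(a) For every $u\in G_v$, we have $\sum_{i\in T_v}y_i\,a^*_v(i)^p\le R_u/(\gamma\sqrt L)$.*

*(b) For every $j$, we have $\sum_{u\in G_v:\,r_u\le\theta_v}w_j(u)\,\theta_v^p\le5/L$.*

*Proof.* (a) Some $f\in F_u\cap F_v$ has $\operatorname{avg}(f)\ge\operatorname{avg}(c_v)$. The vector $x_u\le y$ has total at least $\gamma$ outside $F_v$. Using the minimality of the greedy fill and $t+1\ge2\sqrt t$, we get
$$\operatorname{avg}(f)\le\sum_ix_{ui}\Big(\frac{r_u+d(u,i)}{t+1}\Big)^p\le\frac{2^{p-1}(r_u^p+R_u)}{(t+1)^p}\le\frac{R_u}{\gamma\sqrt L}.$$

(b) Let $\operatorname{top}(f)\ge\theta_v$, and set $S_f=\{i:a_{v,f}(i)<\theta_v\}$. Then $y(S_f\setminus F_v)<\gamma$, so $y(S_f)<1$. If $u\in G_v$, $f\in F_u$, and $r_u\le\theta_v$, then
$$d(u,F\setminus S_f)\ge(t+1)\theta_v-r_u\ge t\theta_v.$$
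By (4), the sum of $w_j(u)\theta_v^p$ over these clients is at most $1/L$. Multiply by $y_f$ and sum over all such $f$. The multipliers total at most $1$, and each client in the statement receives a total multiplier of at least $0.2$. ∎

### 4.3 Classifying Clients

We scan the clients in sorted order. Some become leaders, and some become the *partner* of a leader.

A facility becomes *owned* when it first appears in the core of a leader or partner, and that client is its *owner*. When $u$ is scanned, a facility $i$ is *shaded* if some existing leader $v$ has $i\in T_v$ and $a_v^*(i)\le r_u$. Let $H_u$ be the part of $F_u$ that is owned at that time, and let $N_u=F_u\setminus H_u$. We apply the first rule that fits.

1. If $u$ is in the class of an existing leader, do nothing.
2. If $F_u$ meets the core of a partner, or of a leader that has a partner, do nothing.
3. If the shaded part of $F_u$ has mass at least $0.02$, call $u$ a *shaded client*.
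4. If $H_u=\emptyset$, make $u$ a leader and construct $G_u,c_u,T_u$.
5. Otherwise, let $v$ be the existing leader that maximizes $y(F_u\cap F_v)$. If $y(N_u)\ge y(H_u\setminus F_v)+0.1$, make $u$ the partner of $v$. If not, call $u$ a *bridge*.

The cores of leaders are disjoint, and so are their classes. A leader $v$ owns $F_v$, and a partner $u$ owns $N_u$. By Rule 2, each leader has at most one partner. For a bridge $u$, the set $H_u$ lies within the cores of earlier leaders.

**Claim 6.** *If $u$ is a bridge, then $y(H_u)>0.44$, and $y(H_u\setminus F_v)>0.04$ for every leader $v$.*

*Proof.* It suffices to consider the leader $v$ chosen in Rule 5. Let $\alpha=y(F_u\cap F_v)$ and $\alpha'=y(H_u\setminus F_v)$. Then
$$1-\gamma=\alpha+\alpha'+y(N_u)<\alpha+2\alpha'+0.1,$$
so $\alpha+2\alpha'>0.89$. Also $\alpha<0.8$, since Rule 1 did not apply. Both bounds follow. ∎

### 4.4 Requesting Replacement Facilities

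Some owners will be *anchored*, which means that their cores always contain a center. Leaders that are not anchored are *free*. Initially, we anchor all partners and their leaders.

Set $\kappa_i=y_i/2$ if $i$ has an anchored owner and was not shaded when that owner was scanned. Set $\kappa_i=y_i$ otherwise. The *request* $q_v$ of a free leader $v$ is the greedy fill of $F\setminus F_v$ with capacities $\kappa$, ordered by $a_v$. Let $\bar q_i=\max_{v\text{ free}}q_{vi}$, with the empty maximum equal to $0$.

While some free leader $v$ has $\bar q(F_v)>200\gamma$, we anchor one such leader and recompute $\kappa$ and the requests. We call the leaders anchored in this loop *lone*. From now on, $\kappa$, $q$, and $\bar q$ denote the final values.

Rule 3 did not apply to any owner. Hence, if all facilities of a set $X$ have the same anchored owner, then
$$\bar q(X)\le\kappa(X)\le y(X)/2+0.01. \tag{7}$$

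**Claim 7.** *If there are $n_1$ lone leaders, then $\sum_{v\text{ lone}}\bar q(F_v)\ge99\gamma n_1$.*

*Proof.* Each capacity changes at most once, by halving. By the formula for the greedy fill, the last request $q_v^{\rm last}$ computed for a leader is coordinatewise at least half of each of its earlier requests. Therefore the sum of $\max_vq^{\rm last}_{vi}$ over the core of any lone leader exceeds $100\gamma$. The last requests of the lone leaders have total mass $\gamma n_1$. Removing them proves the claim. ∎

### 4.5 Bounding the Cost of a Request

Define the *backup scale* of a client $u$ by
$$b_u=\min\big\{\max(d(u,i)/t,\ r_o):\ i\text{ has an anchored owner }o\big\},$$
with $\min\emptyset=\infty$. If all anchored cores contain centers, then $d(u,C)\le(t+2)b_u$.

For a free leader $v$ and $u\in G_v$, put
$$h_u(i)=\big(\min(a_v(i),b_u)^p-r_u^p\big)_+ .$$
If all anchored cores contain centers, we obtain
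$$d(u,C)\le r_u+(t+1)a_v(i)\ \Longrightarrow\ d(u,C)^p\le(t+2)^p\big(r_u^p+h_u(i)\big). \tag{8}$$

Halving capacities pushes requests farther away. The next lemma shows that the backup scales compensate for this.

**Lemma 8.** *Let $v$ be a free leader.*

*(a) For every $u\in G_v$, we have $\sum_iq_{vi}h_u(i)\le R_u/(\gamma\sqrt L)$.*

*(b) If $q_{vi}>0$, then $\sum_{u\in G_v}w_j(u)h_u(i)\le6/L$ for every $j$.*

*Proof.* We begin with two observations. Since $\kappa\ge y/2$,
$$\kappa=y\text{ on }T\cap U\ \Longrightarrow\ \kappa(T\cup U)\ge\tfrac12\big(y(T)+y(U)\big). \tag{9}$$
Also, $\kappa=y$ on $F_v$, and for $u\in G_v$,
$$i\in T_v,\quad d(u,i)<tb_u,\quad \max(r_v,a_v^*(i))<b_u\quad\Longrightarrow\quad\kappa_i=y_i. \tag{10}$$
Indeed, if such an $i$ has an anchored owner $o$, then $r_o\ge b_u$ by the definition of $b_u$. So $o$ was scanned after $v$, at a time when $i$ was shaded.

(a) We may assume $r_u<b_u$. For $a\in[r_u,b_u)$, let
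$$T=F_v\cup\{i\in T_v:a_v^*(i)\le a\},\qquad U=\{i:d(u,i)\le ta\}.$$
We have $a_v\le a$ on $T\cup U$, and (10) gives $\kappa=y$ on $T\cap U$. By (9),
$$q_v\{a_v>a\}\le\big(1-\kappa(T\cup U)\big)_+\le\tfrac12\,y\{i\in T_v:a_v^*(i)>a\}+\tfrac12\,x_u\{i:d(u,i)>ta\}.$$
Integrate against $pa^{p-1}\,da$ over $[r_u,b_u)$ and apply Lemma 5(a):
$$\sum_iq_{vi}h_u(i)\le\frac{R_u}{2\gamma\sqrt L}+\frac{R_u}{2L}\le\frac{R_u}{\gamma\sqrt L}.$$

(b) Let $a=a_v(i)$ and $G^*=\{u\in G_v:\min(a,b_u)>\max(r_u,\theta_v)\}$. A client outside $G^*$ with $h_u(i)>0$ has $r_u<\theta_v$ and $h_u(i)\le\theta_v^p$. By Lemma 5(b), these clients contribute at most $5/L$.

If $G^*\neq\emptyset$, let
$$T=F_v\cup T_v,\qquad U=\bigcup_{u\in G^*}\{i':d(u,i')<t\min(a,b_u)\}.$$
We have $a_v<a$ on $T\cup U$. Since $q_{vi}>0$, this implies $\kappa(T\cup U)<1$. Again (10) gives $\kappa=y$ on $T\cap U$. As $y(T)=1$, (9) yields $y(U)<1$. Now (4) gives
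$$\sum_{u\in G^*}w_j(u)\min(a,b_u)^p\le1/L. \qquad ∎$$

### 4.6 Defining the Moves

We give each anchored leader $v$ one or two sets of facilities, called *cells*. If $v$ is lone, its cell is $F_v$. If $v$ has a partner $u$, there are two cases.

- If $\bar q(F_v\setminus F_u)\ge0.02$ and $\bar q(N_u)\ge0.02$, its cells are $F_v\setminus F_u$ and $N_u$.
- Otherwise, its only cell is $F_v\cap F_u$.

The *initial solution* has an arbitrary center in each cell, and the center $c_v$ for each free leader $v$. Let $B$ be the number of these centers. As long as every cell contains a center, so does every anchored core.

A move $m$ has a set $V(m)$ of free leaders, a facility $i(m)$, and a weight $\mu_m$. For each facility $i$, list the free leaders with $q_{vi}>0$ as $v_1,v_2,\dots$, in nonincreasing order of $q_{vi}$. If the list is nonempty, create the following moves with facility $i$.

- For each $l\ge2$, create a move with $V(m)=\{v_{l-1},v_l\}$ and weight $q_{v_li}$.
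- If $i$ lies in the core of a free leader $v_0$, create a move with $V(m)=\{v_0,v_1\}$ and weight $\bar q_i$.
- If $i$ lies in a cell, create a move with $V(m)=\{v_1\}$ and weight $\bar q_i$.

The moves that contain a given leader have total weight at most $2\gamma+200\gamma=202\gamma$.

Let $F(m)=\bigcup_{v\in V(m)}F_v$. A bridge $u$ is *concentrated* on $m$ if $y(H_u\setminus F(m))<0.04$.

**Lemma 9.** *For every move $m$, with $i=i(m)$, we can find a facility $i^*$ with the following properties.*

*(a) Each $v\in V(m)$ either has $i^*\in F_v$, or has $q_{vi}>0$ and $d(u,i^*)\le r_u+(t+1)a_v(i)$ for all $u\in G_v$.*

*(b) A center at $i^*$ serves every bridge concentrated on $m$.*

*(c) If $|V(m)|=1$, then $i^*=i$.*

*Proof.* By (6), the choice $i^*=i$ satisfies (a). Suppose that it fails to serve a concentrated bridge $u$.

By Claim 6, $m$ has two leaders $v,v'$, and $H_u$ meets both of their cores. Moreover, one of them, say $v$, has $y(F_u\cap F_v)>0.2$. By Claim 4, $i$ lies in neither core, so $q_{vi}>0$. Since $d(u,i)>(t+2)r_u$, (6) gives $r_u<a_v(i)$.

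Choose $i^*\in H_u\cap F_{v'}$. The core of every $u'\in G_v$ meets $F_u$, so
$$d(u',i^*)\le r_{u'}+2r_u\le r_{u'}+(t+1)a_v(i).$$
This proves (a). Every bridge concentrated on $m$ comes after $v'$, and its core meets $F_{v'}$. So (b) follows from Claim 4. ∎

To *execute* a two-leader move, replace the centers of both leaders by one center at $i^*$. To execute a one-leader move, delete the center of the leader and relocate the center of the cell containing $i(m)$ to $i(m)$. Either operation saves one center.

We partition the moves into *slots*, and will execute at most one move per slot. Each two-leader move forms its own slot. Each cell has one slot, possibly empty, that consists of its one-leader moves.

Let $\lambda_s$ be the total weight of slot $s$. For the slot of a cell $X$, this equals $\bar q(X)$. Define
$$g(\lambda)=\min(0.9,\,100\lambda),\qquad\Gamma=\sum_sg(\lambda_s).$$
By (7), every slot has $\lambda_s\le0.51$, and hence $g(\lambda_s)\ge1.7\lambda_s$.

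**Lemma 10.** *If there are $n_A$ anchored leaders, then $B-k+50\gamma n_A\le\Gamma$.*

*Proof.* Let $Z$ be the union of the cores of free leaders, and let $W_2$ be the total weight of two-leader moves. The number of free leaders equals
$$y(Z)+\sum_{v,i}q_{vi}=y(Z)+W_2+\bar q(F\setminus Z).$$
For an anchored leader $v$, let $Z_v$ be the set owned by $v$ or its partner, and put
$$\delta_v=(\text{number of cells of }v)-y(Z_v)+\bar q(Z_v).$$
The sets $Z_v$ are disjoint subsets of $F\setminus Z$, and $\bar q\le y$. Therefore $B-k\le W_2+\sum_v\delta_v$. The two-leader slots contribute at least $W_2$ to $\Gamma$. It remains to show that the slots of cells contribute at least $\sum_v(\delta_v+50\gamma)$.

*Lone leaders.* Here $\delta_v=\gamma+\bar q(F_v)$. By Claim 7,
$$\sum_{v\text{ lone}}(\delta_v+50\gamma)\le\Big(1+\frac{51}{99}\Big)\sum_{v\text{ lone}}\bar q(F_v)\le\sum_{v\text{ lone}}g(\bar q(F_v)).$$

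*A leader with a partner and two cells.* We have $y(Z_v)\ge1$, and (7) gives $\bar q(Z_v)\le y(Z_v)/2+0.02$. So $\delta_v\le1.52$, while the two cells contribute $1.8$.

*A leader with a partner $u$ and one cell.* All cores have the same mass, so Rule 5 gives
$$y(F_v\setminus F_u)=y(N_u)+y(H_u\setminus F_v)\le2y(N_u)-0.1 .$$
Rule 5 also gives $y(N_u)\ge0.1$. By (7), both $\bar q(F_v\setminus F_u)$ and $\bar q(N_u)$ are at most $y(N_u)-0.04$. One of them is below $0.02$, so their sum is at most $y(N_u)-0.02$. Since $y(Z_v)=1-\gamma+y(N_u)$,
$$\delta_v+50\gamma\le\bar q(F_v\cap F_u)+51\gamma-0.02\le g(\bar q(F_v\cap F_u)). \qquad ∎$$

## 5 Step 2: Rounding

### 5.1 Sampling Moves

Sample each move $m$ independently with probability $M\mu_m\le M\gamma<1$. Let $N$ be the number of sampled moves, and let $n_s$ be the number sampled from slot $s$. Put
$$Y=\sum_s\big(1-e^{-\omega n_s}\big).$$
Discard every sampled move that shares a leader with another sampled move, and let $J$ be the number discarded. The remaining moves are *alive*. Their sets $F(m)$ are disjoint.

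### 5.2 Serving the Bridges

**Lemma 11.** *In polynomial time, we can execute at least $Y-J$ alive moves, at most one per slot, so that every bridge is served. In doing so, we may relocate the centers of leaders of unexecuted sampled moves within their own cores.*

*Proof.* Process the bridges in sorted order. Skip a bridge $u$ if any of the following holds.

1. $H_u$ is not contained in the union of the sets $F(m)$ of alive moves.
2. $F_u$ meets the core of a previously repaired bridge.
3. $u$ is concentrated on an alive move.

Otherwise, *repair* $u$. To do so, pick an alive move $m$ with $F(m)\cap H_u\ne\emptyset$, as specified below. Discard $m$, and relocate the center of one of its leaders $v$ into $F_v\cap H_u$. This center is never changed again. After all bridges are processed, execute one alive move from each slot that still has one.

*All bridges are served.* A repaired bridge has a center in its core. In case 1, $H_u$ meets the core of an earlier leader that belongs to no alive move, and this core keeps a center. So Claim 4 applies in cases 1 and 2. In case 3, Lemma 9(b) applies if the move is executed, and Claim 4 applies if it is not.

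*The choice of $m$.* For an alive move $m$, let $\eta_m\le2$ be the mass of $F(m)$ covered by the sets $H_u$ of the bridges repaired so far. Define
$$\omega_m=\tfrac1{100}e^{100(\eta_m-2)}\in\big[\omega,\tfrac1{100}\big],\qquad \psi_s=\exp\Big(-\sum_{m\in s\text{ alive}}\omega_m\Big),\qquad\Psi=\sum_s\psi_s .$$
Among the alive moves whose sets $F(m)$ meet $H_u$, pick the one that minimizes $\omega_m\psi_{s(m)}$, where $s(m)$ is its slot. Let $\xi$ be this minimum. We show that a repair does not increase $\Psi$.

First, discarding $m$ increases $\Psi$ by $\psi_{s(m)}(e^{\omega_m}-1)\le2\xi$, and it decreases no $\psi_s$.

Next, repaired bridges have disjoint cores. So for every other alive move $m'$, the value $\eta_{m'}$ grows by $\nu_{m'}=y(H_u\cap F(m'))$. Since cases 1 and 3 do not hold, $0.04\le\sum_{m'}\nu_{m'}\le1$. The sum in the exponent of $\psi_s$ therefore grows by at least
$$z_s=\sum_{m'\in s\text{ alive}}100\,\nu_{m'}\omega_{m'}\le1 .$$
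This decreases $\Psi$ by at least
$$\sum_s\psi_s(1-e^{-z_s})\ge\frac12\sum_s\psi_sz_s\ge50\,\xi\sum_{m'}\nu_{m'}\ge2\xi .$$

A slot with no alive move has $\psi_s=1$. So the number of executed moves is at least the final value of $\sum_s(1-\psi_s)$. That value is at least the initial one, which is at least $Y-J$. ∎

### 5.3 Serving the Shaded Clients

Process the shaded clients in sorted order. Whenever one is not served, open a center in its core. Let $C$ be the resulting solution.

**Lemma 12.** $|C|\le k+\Gamma-Y+J+100\gamma N$.

*Proof.* By Claim 4, the shaded clients that open a center have disjoint cores. Let $u$ be one of them, and suppose that a leader $v$ shaded $i\in F_u$ when $u$ was scanned. By (5),
$$d(u,c_v)\le r_u+(t+1)a_v^*(i)\le(t+2)r_u.$$
So $c_v$ is not a center, which means that $v$ is anchored or belongs to a sampled move.

There are at most $n_A+2N$ such leaders, so their sets $T_v$ have total mass at most $\gamma(n_A+2N)$. The core $F_u$ contains at least $0.02$ of this mass. Hence at most $50\gamma(n_A+2N)$ centers are added. Lemmas 10 and 11 complete the proof. ∎

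### 5.4 Analysis

For a move $m$ and a group $j$, define
$$\Delta_j(m)=\sum_{v\in V(m):\ q_{v,i(m)}>0}\ \sum_{u\in G_v}w_j(u)\,h_u(i(m)).$$

**Lemma 13.** *For every group $j$,*
$$\sum_uw_j(u)\,d(u,C)^p\le(t+2)^p\Big(\frac1\gamma+\sum_{m\text{ sampled}}\Delta_j(m)\Big).$$
*Moreover, $\Delta_j(m)\le12/L$ for every $m$, and $\sum_m\mu_m\Delta_j(m)\le2/(\gamma\sqrt L)$.*

*Proof.* Every anchored core contains a center. By Claim 4, all partners and all clients handled by Rule 2 are served. Bridges and shaded clients are served by construction.

Every remaining client $u$ belongs to a class $G_v$. If $F_v$ contains a center, then $u$ is served. Otherwise, $v$ belongs to an executed move, and Lemma 9(a) and (8) bound the cost of $u$. Summing, and using $\sum_uw_j(u)r_u^p\le1/\gamma$, gives the first bound.

The second bound follows from Lemma 8(b). For the third, note that if $q_{vi}>0$, the moves with facility $i$ that contain $v$ have total weight at most $2q_{vi}$. Now apply Lemma 8(a) and (2). ∎

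**Proof of Theorem 2.** We first bound the number of centers. For every slot,
$$\mathbf E\big[1-e^{-\omega n_s}\big]\ge1-e^{-M(1-e^{-\omega})\lambda_s}\ge1-e^{-1000\lambda_s}\ge1.1\,g(\lambda_s).$$
The last inequality holds at $\lambda_s=0.009$. It extends to smaller values by concavity and to larger values by monotonicity.

Thus $Y$ is a sum of independent $[0,1]$-valued variables with $\mathbf EY\ge1.1\Gamma$. If $\Gamma\ge1/2$, Cantelli's inequality with deviation $\mathbf EY/22$ gives
$$\Pr[Y\ge1.05\,\Gamma]\ge\frac{\mathbf EY}{484+\mathbf EY}\ge10^{-3}.$$

The moves that share a leader with a given move have total weight at most $404\gamma$. Since $\sum_m\mu_m\le\Gamma$,
$$\mathbf E[J+100\gamma N]\le(404\gamma M^2+100\gamma M)\,\Gamma\le10^{-6}\,\Gamma .$$
By Markov's inequality, $J+100\gamma N\le0.05\,\Gamma$ except with probability at most $2\cdot10^{-5}$.

If $\Gamma\ge1/2$, these two events and Lemma 12 give $|C|\le k$. If $\Gamma<1/2$, the second event alone gives $|C|<k+1$, so again $|C|\le k$.

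We now bound the cost. Let $K=M/\gamma$ and $Y_j=\frac L{12}\sum_{m\text{ sampled}}\Delta_j(m)$. By Lemma 13, $Y_j$ is a sum of independent $[0,1]$-valued variables with mean at most $K\sqrt L/6$. Since $L^L=\ell$,
$$\Pr[Y_j\ge KL]\le\big(2\sqrt L\big)^{-KL}\le2^{-K}\ell^{-K/2}\le10^{-4}/\ell .$$

By a union bound, with probability at least $8\cdot10^{-4}$ we have $|C|\le k$ and
$$\operatorname{fair-cost}(C)\le\big(1/\gamma+12K\big)\,(2+L^{1/p})^p .$$
The optimum is at least $1/2$. We repeat Step 2 independently $O(\log(1/\varepsilon))$ times and return the best feasible solution. This succeeds with probability at least $1-\varepsilon$. ∎

## 6 Hardness of Approximation

A Label Cover instance consists of a bipartite graph with sides $A,B$, alphabets $\Sigma_A,\Sigma_B$, and a map $\pi_{ab}:\Sigma_A\to\Sigma_B$ for each edge. A labeling $\sigma$ satisfies the edge $ab$ if $\pi_{ab}(\sigma(a))=\sigma(b)$. We use the following standard consequence of the PCP theorem and parallel repetition.

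**Theorem 14 ([Raz98, Fei98]).** *Given a 3-CNF formula of size $n$ and $\varepsilon\in(0,1/2)$, one can construct in time $n^{O(\log(1/\varepsilon))}$ a biregular Label Cover instance with $|A|\ge|B|$, whose degrees and alphabet sizes are at most $\varepsilon^{-O(1)}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than an $\varepsilon$ fraction of them.*

Duplicating all vertices on one side equally often preserves biregularity and the value of the instance. So we may assume $|A|/4\le|B|\le|A|/2$, with degrees still $\varepsilon^{-O(1)}$.

Let $s=\lceil\log_2n\rceil$, with $n$ large. We will choose $\varepsilon\le s^{-3}$ with $1/\varepsilon=s^{O(1)}$.

Call the elements of $V=A\times\Sigma_A$ *items*. Two distinct items $(a,\sigma)$ and $(a',\sigma')$ *conflict* if $a=a'$, or if $\pi_{ab}(\sigma)\ne\pi_{a'b}(\sigma')$ for a common neighbor $b$. A *clique* is a set of $s$ pairwise conflicting items. A labeling that satisfies all edges gives a conflict-free set $I^*$ with one item for each $a\in A$.

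**Claim 15.** *If the formula is unsatisfiable, every set $I$ of at least $|A|/4$ items contains a clique.*

*Proof.* Suppose not. Then each $a$ has fewer than $s$ items in $I$, so at least $|A|/(4s)$ vertices have one. Label each such vertex by one of its items. Every $b$ receives fewer than $s$ distinct projected labels, and we give it the most frequent one. This satisfies at least a $1/(4s^2)>\varepsilon$ fraction of the edges, a contradiction. ∎

**Proof of Theorem 3.** Each item conflicts with $s^{O(1)}$ others, and $|V|\le n^{O(\log s)}=s^{O(s)}$. So both constructions below have at most $s^{Ds}$ groups, for an integer constant $D$.

Pad to exactly $\ell=s^{Ds}$ groups. Then $s\le L\le Ds$, and the reduction takes time $n^{O(\log\log n)}$. Let $p=p(\ell)$, choose a rational $\tau\ge1$ with $s\le\tau^p\le2s$, and put $\rho=(\tau+2)^p$. Then $\rho\ge(2+L^{1/p})^p/D$.

It suffices to show that the optimum is at most $3s$ if the formula is satisfiable, and at least $s\rho$ otherwise. In both constructions, $d$ is the shortest-path metric of a graph, truncated at $\tau+2$.

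**(a)** Take $\varepsilon=s^{-3}$, $F=V$, and $k=|V|-|A|$. For each ordered conflicting pair $(v,v')$, create a client $[v,v']$. Join it to $v$ by an edge of length $1$ and to $v'$ by an edge of length $\tau$. For each clique $\{v_1,\dots,v_s\}$, create a unit-weight group with the clients $[v_1,v_2],[v_2,v_3],\dots,[v_s,v_1]$.

If the formula is satisfiable, open $V\setminus I^*$. At most one item of each clique is closed, so every group pays at most $s-1+\tau^p\le3s$.

Otherwise, by Claim 15, every solution closes a whole clique. Each client of its group is then at distance $\tau+2$ from all centers, and the group pays $s\rho$.

**(b)** For large $n$ we have $L\le s^2$, and hence $\rho\le2s\cdot3^p\le2s^{1+4\beta}$. Let $Q=\lceil4s^{3+8\beta}\rceil\ge s\rho^2$ and $\varepsilon=1/(300Q^3)$.

The point set $P=F$ has three parts:

- the items;
- the *hubs* $B\times\Sigma_B$;
- a *connector* for each item $v=(a,\sigma)$ and each neighbor $b$ of $a$. It is joined to $v$ by an edge of length $1$ and to the hub $(b,\pi_{ab}(\sigma))$ by an edge of length $\tau$.

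Let $k=|V|-|A|+|B|$. For each $a\in A$, the items $\{a\}\times\Sigma_A$ form a group with weights $1/\rho$. For each clique and each choice of one connector per item of the clique, these $s$ connectors form a unit-weight group.

If the formula is satisfiable, open $V\setminus I^*$ and the $|B|$ hubs given by the satisfying labeling. Groups of the first kind pay at most $1$, and groups of the second kind pay at most $3s$.

Now suppose that the formula is unsatisfiable and that a solution $C$ costs less than $s\rho$. Let $I_0=V\setminus C$. Distinct points are at distance at least $1$, so each $a$ has fewer than $s\rho^2\le Q$ items in $I_0$. The number of centers that are not items is at most $|I_0|-|A|/2\le Q|A|$.

Let $I$ consist of the items of $I_0$ that have no connector in $C$. Then $|I|\ge|A|/2$. Call a hub *active* if it is in $C$ or is adjacent to a connector in $C$. There are at most $Q|A|\le4Q|B|$ active hubs. Call an item *supported* if the hubs of all its connectors are active.

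We claim that fewer than $|A|/(4Q)$ vertices of $A$ have a supported item. Otherwise, label each such vertex by a supported item. Label each $b$ by a uniformly random active hub of $b$, if it has one. At most a $1/(8Q)$ fraction of $B$ has more than $32Q^2$ active hubs. By biregularity, the expected fraction of satisfied edges is at least
$$\Big(\frac1{4Q}-\frac1{8Q}\Big)\frac1{32Q^2}>\varepsilon,$$
which is impossible.

Thus $I$ contains fewer than $|A|/4$ supported items. By Claim 15, its unsupported items contain a clique. For each item of this clique, choose a connector whose hub is inactive. The only points that can be at distance less than $\tau+2$ from such a connector are its item, its hub, and the connectors adjacent to either. None of these is in $C$. So the group of these $s$ connectors pays $s\rho$, a contradiction. ∎

## Appendix A. Guessing the Optimum and Solving the LP

**Guessing the optimum.** The case $k=1$ is solved by enumeration. The optimum is zero exactly when the clients of positive weight occupy at most $k$ locations, each of which is a facility.

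Otherwise, the optimum lies between the smallest positive value of $w_j(u)d(u,i)^p$ and $|P|$ times the largest such value. We try all powers of two that cover this range, scale the weights accordingly, and keep the best solution found. For one of these guesses, the scaled optimum lies in $[1/2,1]$.

**Solving the LP.** Run the ellipsoid method on (1)–(3). At a query point, first check (1) and (2). If they hold, run Step 1, whose construction is deterministic and does not need (3).

The analysis invokes (4) only for the sets $S_f$ in Lemma 5(b) and the sets $U$ in Lemma 8(b). There are polynomially many of these. Membership in them depends only on the location of a facility, so they are sets of original facilities. Test (3) on each of them, and return a violated constraint if there is one. Otherwise, accept the point.

For the correct guess the LP is feasible, so a point is accepted after polynomially many queries. All of our proofs apply to that point.

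**Arithmetic.** For integer $p$, all computations are rational if we replace $t$ by a rational number with $L\le t^p\le2L$. The estimates use only $t^p\ge L$, and the ratio grows by a factor of at most $2$. For non-integer $p$, we adopt the usual convention that $p$-th powers can be evaluated.
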